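\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theor}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corol}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defin}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\x}{\mathbf x}
\newcommand{\bt}{\mathbf t}
\newcommand{\bk}{\mathbf k}
\newcommand{\bfm}{\mathbf m}
\newcommand{\bv}{\mathbf v}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\btau}{\boldsymbol\tau}

\title{Weakly superexpressive activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A family of activations is superexpressive if networks of one fixed architecture approximate every continuous function uniformly. The standard elementary examples, such as $\{\sin,\arcsin\}$, combine periodicity with a second ingredient. We ask what happens when the error is measured in a Sobolev norm of negative order, however close to zero, and find that periodicity alone is then enough. A network of $d+2$ sine neurons approximates every continuous function of $d$ variables, and for $d=1$ three neurons is the exact minimum. More generally, every nonconstant periodic piecewise $C^2$ activation has this property with $O(d)$ neurons, and so does the floor function. For the floor, the square wave and the triangle wave, the property fails at order zero. Networks of the same sizes also approximate uniformly if they receive noise inputs and their output is averaged.
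\end{abstract}

\section{Introduction}

With some activation functions, a neural network whose graph is chosen once and for all can come arbitrarily close to every continuous function on $[0,1]^d$. Such an activation was built by \citet{mp}. \citet{y21} named the property \emph{superexpressiveness} and gave elementary examples, including the pair $\{\sin,\arcsin\}$ and the floor function paired with any non-polynomial analytic function. He also proved that piecewise Pfaffian activations, which include the usual non-oscillating ones, are never superexpressive.

A periodic activation used on its own falls between these results. It oscillates, so the negative result does not apply. The positive one proceeds by forming a signal that is constant on many small cells and then making its values rationally independent. The sine has no flat pieces for the first step, and the floor has no curvature for the second.

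Later work has produced a continuous activation joining a triangle wave to a rational function \citep{zsy}, elementary activations analytic on $\R$ \citep{lsyz}, approximation in Sobolev norms of positive order \citep{lyz}, and a specially designed activation attaining the optimal count of $d+1$ neurons for $d\ge2$ \citep{cww}. For the sine alone the evidence has been negative. \citet{y23} proved that for fixed $N$ the functions
\begin{equation}\label{eq:y23}
c\sin\Big(\sum_{n=1}^Na_n\sin(w_nx+h_n)\Big)+h
\end{equation}
are not dense in $C([0,1])$, and conjectured the same for all sine networks of fixed size.

An older theorem suggests that the choice of norm may matter.

\begin{theor}[\citealt{bosh}]\label{th:bosh}
The functions
$$x\mapsto c+\int_0^{x+a}\frac{b\,\delta}{1+\delta^2-\cos bt}\cos(e^t)\,dt,\qquad a,b,c\in\R,\quad\delta>0,$$
are dense in $C([0,1])$.
\end{theor}

The fraction acts as a comb of narrow peaks that samples $\cos(e^t)$; see \citet{lr} for related formulas. Read as a statement about the integrand, this is fixed-size approximation in a norm of order $-1$, and it is the closest precedent for our results that we know. It concerns one variable and relies on division and on the exponential.

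We ask which activations are superexpressive in norms of negative order, that is, when only local averages of the output have to be right. In Section~\ref{sec:pos} we show that, under mild regularity assumptions, all nonconstant periodic activations are, for every negative order. In particular, the family \eqref{eq:y23} becomes dense, and three neurons suffice. Even networks using only the floor function become dense. In Section~\ref{sec:neg} we show that the Pfaffian obstruction survives, that the order cannot in general be raised to zero, and that our sine network is the smallest possible for $d=1$ and within one neuron of the smallest for all $d$.

\section{Weakly superexpressive families}\label{sec:pos}

We use the network model of \citet{y21}. An architecture is a directed acyclic graph with an activation assigned to each hidden neuron. A hidden neuron applies its activation to an affine function of its incoming signals, and the output neuron is affine. Connections may skip layers. In this section all activations are locally bounded Borel functions on $\R$.

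We write $\T=\R/\Z$, $e(y)=e^{2\pi iy}$ and $\phi(y)=y-\lfloor y\rfloor$. For an integrable function $f$ on the cube and $s\in\R$, let
$$\|f\|_s^2=\sum_{\bk\in\Z^d}(1+|\bk|^2)^{s}\,\Big|\int_{[0,1]^d}f(\x)e(-\bk\cdot\x)\,d\x\Big|^2 .$$
Thus $\|\cdot\|_0$ is the $L^2$ norm, and $\|f\|_{-s}\le\|f\|_0\le\sup|f|$ for $s>0$.

\begin{defin}
A $d$-input architecture is \emph{weakly superexpressive} if for all $f\in C([0,1]^d)$, $s>0$ and $\epsilon>0$, some choice of its weights gives a function $\widetilde f$ with $\|f-\widetilde f\|_{-s}<\epsilon$. A finite family of activations is weakly superexpressive if it admits such an architecture for every $d$.
\end{defin}

Our constructions pass through a second notion. Suppose that a network has $r$ additional \emph{noise inputs} $\bt=(t_1,\ldots,t_r)$, and that its weights make the output $F(\x,\bt)$ 1-periodic in each of them. We call $\overline F(\x)=\int_{\T^r}F(\x,\bt)\,d\bt$ the \emph{mean} of the network.

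\begin{defin}
An architecture with noise inputs is \emph{superexpressive in the mean} if every $f\in C([0,1]^d)$ is a uniform limit of its means.
\end{defin}

Noise can be imitated by fast oscillations in $x_1$. This is the averaging principle of homogenization theory \citep[see e.g.][]{allaire}. We give a version that needs no continuity.

\begin{lemma}\label{lm:hom}
Let $F$ be a bounded Borel function on $[0,1]^d\times\T^r$. There are vectors $\mathbf L_n\in\Z^r$ and $\btau_n\in\T^r$ such that every Fourier coefficient of $F(\x,\btau_n+\mathbf L_nx_1)-\overline F(\x)$ tends to $0$ as $n\to\infty$.
\end{lemma}
\begin{proof}
Let $\mathbf L=(L,L^2,\ldots,L^r)$ with $L\in\mathbb N$, and let $c_\bk(\btau)$ be the $\bk$-th Fourier coefficient of $F(\x,\btau+\mathbf Lx_1)-\overline F(\x)$. Put $F_\bfm(\x)=\int F(\x,\bt)e(-\bfm\cdot\bt)\,d\bt$. As a function of $\btau$, $c_\bk$ has mean zero, and its Fourier coefficient at $\bfm\ne0$ is
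$$\int_{[0,1]^d}F_\bfm(\x)\,e\big((\bfm\cdot\mathbf L)x_1-\bk\cdot\x\big)\,d\x .$$
As $L\to\infty$ we have $|\bfm\cdot\mathbf L|\to\infty$, so this integral tends to $0$ by the Riemann--Lebesgue lemma. Its squared modulus is at most $\|F_\bfm\|_0^2$, which is summable over $\bfm$. Hence $\int|c_\bk(\btau)|^2d\btau\to0$ for every $\bk$. For each $n$ we can therefore choose $L$, and then $\btau$, so that $\sum_{|\bk|\le n}|c_\bk(\btau)|^2<1/n$.
\end{proof}

\begin{corol}\label{cor:weak}
An architecture that is superexpressive in the mean gives a weakly superexpressive architecture with the same hidden neurons. Moreover, for any $f\in C([0,1]^d)$ and any compact set $\mathcal G\subset L^1([0,1]^d)$, the latter architecture can make $\sup_{g\in\mathcal G}|\int(f-\widetilde f)g|$ arbitrarily small.
\end{corol}
\begin{proof}
Choose $F$ with $\overline F$ uniformly close to $f$. The substitution $\bt=\btau_n+\mathbf L_nx_1$ is affine, so it is absorbed by the weights once the noise connections are attached to $x_1$. The differences in Lemma~\ref{lm:hom} are bounded by $C=2\sup|F|$. The frequencies $|\bk|>R$ thus contribute at most $C^2R^{-2s}$ to their squared norm of order $-s$, and this norm tends to $0$. Since trigonometric polynomials are dense in $L^1$, the same bound $C$ gives convergence against every $g\in L^1$, uniformly on compact sets.
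\end{proof}

For example, $\mathcal G$ may consist of the indicators of all boxes in the cube.

We say that a function has a \emph{jump} at a point if its one-sided limits there are finite and different, and a \emph{corner} if its one-sided derivatives there are finite and different. Periodic activations are always assumed continuous from at least one side at each point. Such an activation is \emph{piecewise $C^2$} if a period splits into finitely many intervals on whose interiors it agrees with functions from $C^2(\R)$.

\begin{theor}\label{th:main}
The following architectures are weakly superexpressive, and are superexpressive in the mean when supplied with noise inputs.
\begin{enumerate}
\item The network of $d+2$ sine neurons
\begin{equation}\label{eq:sine}
\widetilde f(\x)=c\sin\Big(h+\sum_{k=0}^da_k\sin(\mathbf w_k\cdot\x+h_k)\Big).
\end{equation}
Here one noise input suffices.
\item A suitable network of $O(d)$ neurons with activations $\{\sigma,\sigma_1\}$. Here $\sigma$ is any nonconstant periodic function of bounded variation on a period, and $\sigma_1$ is any activation having a jump, a corner, or a point with nonzero second derivative. The implied constant depends on the activations.
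\end{enumerate}
\end{theor}

In part 2 we may take $\sigma_1=\sigma$. A piecewise $C^2$ function with none of the three listed features is affine, and so is constant if it is periodic. Also, a $\phi$-neuron can be replaced by a floor neuron and connections bypassing it. This gives the following.

\begin{corol}\label{cor:all}
Every nonconstant periodic piecewise $C^2$ function is, by itself, weakly superexpressive and superexpressive in the mean, with $O(d)$ neurons. So is the floor function.
\end{corol}

Part 1 also removes the division and the exponential from Theorem~\ref{th:bosh}. Applying Corollary~\ref{cor:weak} with $d=1$ and $\mathcal G=\{\mathbf 1_{[0,x]}:0\le x\le 1\}$, we see that the antiderivatives of the three-neuron networks \eqref{eq:sine} are dense in $C([0,1])$.

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Corollary~\ref{cor:weak}, it is enough to prove superexpressiveness in the mean. In both parts, averaging turns a small network into a sum of arbitrarily many terms. In part 1 the terms come from the critical points of a phase, and in part 2 from the convergents of a continued fraction.

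\medskip\noindent\emph{Proof of part 1.}
We rescale the noise to have period $2\pi$. Take an odd integer $P\ge3$ and a power of two $Q\ge P^d$, and put $p_k=P^{k-1}$. Consider
\begin{equation}\label{eq:F}
F(\x,t)=c\sqrt\lambda\,\cos\big(\lambda\cos Qt+g(\x,t)\big),\qquad
g(\x,t)=\mu\sum_{k=1}^d\sin\Big(p_kt+h_k+\frac{x_k}{\mu}\Big).
\end{equation}
This is a network of the form \eqref{eq:sine} in the inputs $(\x,t)$. Let $\mathcal C$ be the uniform closure of the set of its means, over all values of the parameters. We let first $\lambda$, then $\mu$, and finally $P$ tend to infinity.

\emph{Step 1.} Let $t_j=\pi j/Q$. For smooth $2\pi$-periodic $a$, the stationary phase formula \citep[Theorem 7.7.5]{horm} gives
$$\int_0^{2\pi}a(t)e^{i\lambda\cos Qt}dt=\frac{\sqrt{2\pi}}{Q\sqrt\lambda}\sum_{j=0}^{2Q-1}a(t_j)\,e^{i(-1)^j(\lambda-\pi/4)}+O(\lambda^{-3/2}),$$
uniformly for $a$ in a bounded subset of $C^\infty$. We take $a=e^{ig(\x,\cdot)}$ and let $\lambda\to\infty$ through $\frac\pi4+2\pi\Z$. Since all $p_k$ are odd, $g(\x,t_{j+Q})=-g(\x,t_j)$. Taking real parts, we find that $\mathcal C$ contains
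\begin{equation}\label{eq:step1}
\frac cQ\sum_{j=0}^{Q-1}\cos g(\x,t_j)\qquad\text{for every }c\in\R .
\end{equation}

\emph{Step 2.} Uniformly on the cube, $g(\x,t_j)=\mu a_j+\bxi_j\cdot\x+O(1/\mu)$, where
$$a_j=\sum_{k=1}^d\sin(p_kt_j+h_k),\qquad\bxi_j=\big(\cos(p_kt_j+h_k)\big)_{k=1}^d .$$
Set $h_2=\ldots=h_d=0$. We claim that $a_0,\ldots,a_{Q-1}$ are rationally independent for some $h_1$. Let $m_0,\ldots,m_{Q-1}$ be integers, not all zero, and let $\zeta=e^{i\pi/Q}$. Then $\sum_jm_ja_j$ equals $\operatorname{Im}(e^{ih_1}\sum_jm_j\zeta^j)$ plus a term independent of $h_1$. As $Q$ is a power of two, the minimal polynomial of $\zeta$ is $z^Q+1$, so $\sum_jm_j\zeta^j\ne0$. Each relation $\sum_jm_ja_j=0$ therefore holds for only countably many $h_1$, and the claim follows.

Fix such an $h_1$. By Kronecker's theorem \citep[Theorem 444]{hw}, the vector $(\mu a_j)_{j<Q}$ approaches any given point of $(\R/2\pi\Z)^Q$ along some sequence $\mu\to\infty$. By \eqref{eq:step1}, $\mathcal C$ contains
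\begin{equation}\label{eq:step2}
\frac cQ\sum_{j=0}^{Q-1}\cos(\theta_j+\bxi_j\cdot\x)\qquad\text{for all }c,\theta_0,\ldots,\theta_{Q-1}\in\R .
\end{equation}

\emph{Step 3.} Choose $Q$ and $h_1$ as above for each $P$. Let $P\to\infty$ along a subsequence for which the measures $\frac1Q\sum_{j<Q}\delta_{\bxi_j}$ converge weakly to a measure $\nu$ on $[-1,1]^d$. For a fixed nonzero $\mathbf n\in\Z^d$ and large $P$ we have $0<|\sum_kn_kp_k|<2Q$, and hence $\sum_{j<2Q}\exp(it_j\sum_kn_kp_k)=0$. By Weyl's criterion, the points $(p_kt_j+h_k)_{k=1}^d$, $0\le j<2Q$, become equidistributed in the torus. Since $\bxi_{j+Q}=-\bxi_j$, it follows that
\begin{equation}\label{eq:supp}
\operatorname{supp}\nu\,\cup\,(-\operatorname{supp}\nu)=[-1,1]^d .
\end{equation}

For a continuous function $b:[-1,1]^d\to\mathbb C$, put
$$f_b(\x)=\operatorname{Re}\int b(\bxi)e^{i\bxi\cdot\x}\,d\nu(\bxi).$$
We show that $f_b\in\mathcal C$ by random sampling, in the spirit of \citet{barron}. Take $c>\max|b|$. Every point of a disc is the midpoint of a chord, so there are independent random phases $\theta_j$ with $\mathbb E\,ce^{i\theta_j}=b(\bxi_j)$. At each $\x$, the sum \eqref{eq:step2} has variance at most $c^2/Q$, and its expectation tends to $f_b(\x)$. Both the sum and $f_b$ are $c\sqrt d$-Lipschitz. Chebyshev's inequality, applied at the points of a fine finite net, shows that for large $P$ some choice of phases makes the sum uniformly close to $f_b$.

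The functions $f_b$ form a real linear space. Suppose that a real signed measure $\gamma$ on the cube annihilates it, and let $\widehat\gamma(\bxi)=\int e^{i\bxi\cdot\x}d\gamma(\x)$. Taking for $b$ the complex conjugate of $\widehat\gamma$, we get $\widehat\gamma=0$ on $\operatorname{supp}\nu$. The zero set of $\widehat\gamma$ is symmetric, so by \eqref{eq:supp} it contains $[-1,1]^d$. Since $\widehat\gamma$ is analytic, $\gamma=0$. The Hahn--Banach theorem now gives $\mathcal C=C([0,1]^d)$.

\medskip\noindent\emph{Proof of part 2.}
We normalize the period of $\sigma$ to be $1$. The activations may now be piecewise constant, so neither stationary phase nor the curvature used in Step 2 is available. Instead we store the target in a rational number $p/q$. Put $b(y)=\phi(y)(1-\phi(y))$, and for coprime $p,q\ge1$ consider the generalized Dedekind sum
$$D_{p,q}(y)=\frac1q\sum_{j=0}^{q-1}b\Big(\frac jq\Big)\,b\Big(y+\frac{pj}q\Big).$$

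\begin{lemma}\label{lm:ded}
For any $z_1,\ldots,z_N\in\R$ and $\epsilon>0$ there are coprime $p,q\ge1$, real $c,c',h$ and rational $\beta$ such that
$$|cD_{p,q}(h+\beta n)+c'-z_n|<\epsilon,\qquad n=1,\ldots,N .$$
\end{lemma}

The proof is in Appendix~\ref{sec:app}. We first use this lemma for the square wave $S(y)=\mathbf 1[\phi(y)<\frac12]$.

Call an affine function $\ell(\x,\bt)=\mathbf w\cdot\x+\bfm\cdot\bt+h$ \emph{admissible} if $\bfm$ is a nonzero integer vector. If $\bt$ is uniform on $\T^r$, then $\ell(\x,\bt)$ is uniform modulo $1$ for every $\x$. By a \emph{formula} we mean a Boolean formula built from negations and binary conjunctions.

\begin{lemma}\label{lm:square}
For each $d$ there is a formula $\Phi$ of size $O(d)$ such that every $f\in C([0,1]^d)$ is a uniform limit of functions
\begin{equation}\label{eq:prob}
\x\mapsto c\,\Pr_{\bt}\big[\Phi(S(\ell_1),\ldots,S(\ell_n))=1\big]+c',
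\end{equation}
where $\bt$ is uniform on $\T^{d+5}$ and $\ell_1,\ldots,\ell_n$ are admissible.
\end{lemma}
\begin{proof}
Extend $f$ continuously to $\R^d$ and take a large integer $M$. The map $n(\bfm)=\sum_k(M+2)^{k-1}m_k$ sends $\{-1,\ldots,M\}^d$ bijectively onto a set of consecutive integers. By Lemma~\ref{lm:ded}, after a shift of $h$, we can arrange that
\begin{equation}\label{eq:fit}
|cD_{p,q}(h+\beta n(\bfm))+c'-f(\bfm/M)|<\epsilon\qquad\text{for all such }\bfm .
\end{equation}
Choose an integer $R\ge2$ with $R\beta\in\Z$, and a small $\eta>0$. Name the noise variables $u_1,\ldots,u_d,v,t_1,\ldots,t_4$, and put $y=h+R\beta\sum_k(M+2)^{k-1}u_k$. Let $E(\x)$ be the event that
\begin{align}
&\phi(Mx_k/R-u_k)<1/R,\qquad\phi(Ru_k)<\eta\qquad(k=1,\ldots,d),\label{eq:E1}\\
&\phi(qv)<\eta,\label{eq:E2}\\
&\phi(t_1)<\phi(v)<\phi(t_2),\qquad\phi(t_3)<\phi(y+pv)<\phi(t_4).\label{eq:E3}
\end{align}

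Each inequality here is a fixed Boolean function of at most three values of $S$. Indeed, for $0<\eta\le\frac12$ we have $\phi(z)<\eta$ if and only if $S(z)=1$ and $S(z-\eta)=0$. The inequality $\phi(z)<\phi(z')$ is equivalent to $S(z)=1$ when $S(z)\ne S(z')$, and to $S(z-z')=0$ otherwise. All the arguments of $S$ that arise are admissible. So $E(\x)$ is described by a formula of size $O(d)$ that depends only on $d$.

We now compute its probability. The first condition in \eqref{eq:E1} says that $u_k\equiv s_k/R$ modulo $1$ with $s_k\in(Mx_k-1,Mx_k]$. The second selects a subset of this unit interval of measure exactly $\eta$. So \eqref{eq:E1} and \eqref{eq:E2} together have probability $\eta^{d+1}R^{-d}$, whatever $\x$ is. Under these conditions $s_k$ is within $\eta$ of the integer $m_k=\lfloor s_k\rfloor\in\{-1,\ldots,M\}$, where $|m_k-Mx_k|<2$. Independently, $v$ is within $\eta/q$ of a uniformly chosen point $j/q$. Given $u_1,\ldots,u_d,v$, condition \eqref{eq:E3} has probability $b(v)b(y+pv)$. Since $b$ is continuous,
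$$R^d\eta^{-d-1}\Pr[E(\x)]=\mathbb E\,D_{p,q}\big(h+\beta n(\bfm)\big)+o(1)\qquad(\eta\to0)$$
uniformly in $\x$, where the expectation is over the conditional distribution of $\bfm$. Each coordinate of $\bfm/M$ is within $2/M$ of that of $\x$, so the lemma follows from \eqref{eq:fit} and the continuity of $f$.
\end{proof}

Next we obtain the square wave by thresholding $\sigma$. Let $H(z)=\mathbf 1[z>0]$.

\begin{lemma}\label{lm:level}
There is $\kappa\in\R$ such that $\{\sigma=\kappa\}$ is a null set and Lemma~\ref{lm:square} holds with $H(\sigma(\cdot)-\kappa)$ in place of $S$, for a formula of size $O(d)$ depending only on $d$ and $\sigma$.
\end{lemma}
\begin{proof}
By the coarea formula for functions of bounded variation \citep[Chapter 3]{afp}, for almost every $\kappa$ the set $\{\sigma>\kappa\}\subset\T$ agrees up to a null set with a finite union $U$ of arcs of the form $[a,a')$. Choose such a $\kappa$ strictly between $\inf\sigma$ and $\sup\sigma$, with $\{\sigma=\kappa\}$ null. By one-sided continuity, $U$ is neither empty nor all of $\T$. The translations preserving $U$ permute its endpoints, so they form a finite group, of order $\varrho$ say. The step function $\chi(y)=\mathbf 1_U(y/\varrho)$ then has minimal period $1$.

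We claim that $S$ is a Boolean function of finitely many translates of $\chi$. Let $a_1,\ldots,a_m$ be the left endpoints of the maximal arcs on which $\chi=1$. For small $\eta$, the conditions $\chi(y)=1$, $\chi(y-\eta)=0$ define the set $\bigcup_j[a_j,a_j+\eta)$. For $j\ne1$, the right-continuous step functions $\chi(a_1+\cdot)$ and $\chi(a_j+\cdot)$ are different and have equal integrals. So there is $h_j$ such that $\chi(y+h_j)$ equals $1$ near $a_1$ and $0$ near $a_j$. For small $\eta$, adding the conditions $\chi(y+h_j)=1$ leaves only the arc $[a_1,a_1+\eta)$. If $\frac1{2\eta}$ is an integer, then $[0,\frac12)$ is a finite union of translates of this arc. This proves the claim.

Substitute this expression for $S$ in \eqref{eq:prob}, and replace $\bt$ by $\varrho\bt$, which is also uniform. For admissible $\ell$, the function $\ell'(\x,\bt)=\ell(\x,\varrho\bt)/\varrho$ is admissible, and for every $\x$ we have $\chi(\ell(\x,\varrho\bt))=H(\sigma(\ell')-\kappa)$ almost surely.
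\end{proof}

It remains to approximate, uniformly in $\x$ and by means of a fixed architecture, the function
\begin{equation}\label{eq:goal}
\mathbb E_\bt\,\Phi\big(H(z_1),\ldots,H(z_n)\big),\qquad z_j=\sigma(\ell_j(\x,\bt))-\kappa .
\end{equation}
Repeating the forms $\ell_j$ if necessary, we assume that each variable occurs in $\Phi$ once. The $z_j$ are bounded, and each has a distribution that is independent of $\x$ and has no atom at $0$. In the networks below, noise enters only through $\sigma$-neurons and with integer weights, so the output is periodic in it.

\emph{Case 1: one of the two activations has a jump or a corner.} Denote this activation by $\psi$ and the point by $x_0$. There are networks $H_m$ of at most two $\psi$-neurons that converge to $H$ uniformly on compact subsets of $\R\setminus\{0\}$ and are uniformly bounded on bounded sets. For a jump, take a suitable affine function of $\psi(x_0+z/m)$. For a corner, $\delta^{-1}(\psi(x_0+\delta z)-\psi(x_0))$ tends locally uniformly to $Az+B\max(z,0)$ as $\delta\searrow0$, with $B\ne0$. So two neurons approximate the ramp $m(\max(z+\frac1m,0)-\max(z,0))$ within $1/m$ on $[-m,m]$.

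Write negations as $1-z$ and conjunctions as $H(z+z'-\frac32)$, and replace every $H$ by $H_m$. The resulting outputs are uniformly bounded. For each $\gamma>0$, they converge uniformly to the Boolean output on the set where all $|z_j|\ge\gamma$. The probability of the complement tends to $0$ with $\gamma$, uniformly in $\x$. Hence the means converge uniformly to \eqref{eq:goal}.

\emph{Case 2: neither activation has a jump or a corner.} Now $\sigma$ is continuous and $\sigma_1''(x_0)\ne0$ for some $x_0$. As in \citet[Lemma 3]{y21}, second differences of $\sigma_1$ approximate squaring, and so, by $4zz'=(z+z')^2-(z-z')^2$, a fixed subnetwork approximates multiplication uniformly on bounded sets. We may therefore work with $\sigma$-neurons and exact multipliers. These operations are continuous and all signals are bounded, so the multipliers can be replaced at the end with an arbitrarily small uniform error.

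\begin{lemma}\label{lm:step}
Let $\sigma$ be continuous, nonconstant, 1-periodic and of bounded variation on a period. There is a fixed architecture of $\sigma$-neurons and multipliers, with one input $z$ and four noise inputs, such that on any bounded interval some uniformly bounded sequence of its means converges to $H(z)$ at every $z\ne0$.
\end{lemma}
\begin{proof}
Subtracting a constant, assume that the Fourier coefficient $\widehat\sigma(0)$ is zero. The function $h\mapsto\int_\T\sigma(t+h)\,d\sigma(t)$ has Fourier coefficients $-2\pi im|\widehat\sigma(m)|^2$, so it is nonzero at some $h$. Define a real signed measure $\omega$ on $\T$ and a function $J$ by
$$d\omega(t)=\sigma(t+h)\,d\sigma(t),\qquad J(\xi)=\int_\T e(\xi\sigma(t))\,d\omega(t).$$
Then $J(0)\ne0$. Since $\sigma$ is continuous, the chain rule and integration by parts give
$$J(\xi)=-\frac1{2\pi i\xi}\int_\T e(\xi\sigma(t))\,d\sigma(t+h)=O(1/|\xi|).$$
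The image of $\omega\times\omega$ under $(t_1,t_2)\mapsto\sigma(t_1)-\sigma(t_2)$ has the integrable Fourier transform $|J|^2$. It therefore has a continuous compactly supported density $\rho$, with $\rho(0)=\int|J|^2>0$.

The Fourier series of $\sigma$ converges uniformly, so for any $h'$
$$K(u):=\int\rho(u')\sigma(h'+uu')\,du'=\sum_{m\ne0}\widehat\sigma(m)e(mh')\,|J(mu)|^2 .$$
The last series converges in $L^1(\R)$, and $\int K=\rho(0)\sum_{m\ne0}\widehat\sigma(m)e(mh')/|m|$. Fix $h'$ for which this is nonzero, and put $C=\rho(0)\int K$. For $z\ne0$,
$$\Sigma(z):=z\int\rho(u)K(zu)\,du=\operatorname{sign}(z)\int\rho(u/z)K(u)\,du .$$
So $\Sigma$ is bounded and tends to $\pm C$ as $z\to\pm\infty$. Consequently $\frac12+\frac1{2C}\Sigma(mz)$ converges boundedly to $H(z)$ for $z\ne0$ as $m\to\infty$.

It remains to approximate $\Sigma$ by means. By the definition of $\rho$,
$$\Sigma(z)=\int_{\T^4}z\,\sigma\Big(h'+z\big(\sigma(t_1)-\sigma(t_2)\big)\big(\sigma(t_3)-\sigma(t_4)\big)\Big)\,d\omega(t_1)\cdots d\omega(t_4).$$
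Replace each $d\omega(t)$ by $\delta^{-1}\sigma(t+h)(\sigma(t+\delta)-\sigma(t))\,dt$. The integral becomes the mean of a network of fixed architecture. As $\delta\to0$, these measures have bounded total variation and converge weakly to $\omega$, so their fourfold products converge weakly too. The integrands with $z$ in a compact interval form a compact subset of $C(\T^4)$. Hence the means converge to $\Sigma$ locally uniformly.
\end{proof}

Regard $\Phi$ as a polynomial by writing negations as $1-z$ and conjunctions as products. It uses $O(d)$ multipliers and is affine in each variable. Feed each $z_j$ to its own copy $G$ of the network from Lemma~\ref{lm:step}, with four fresh noise inputs, and apply $\Phi$ to the outputs. By independence, the mean of the whole network is
$$\mathbb E_\bt\,\Phi\big(\overline G(z_1),\ldots,\overline G(z_n)\big).$$
Since $\Phi$ is Lipschitz on bounded sets, this differs from \eqref{eq:goal} by at most a constant times
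$$\int_\T\big|\overline G(\sigma(y)-\kappa)-H(\sigma(y)-\kappa)\big|\,dy .$$
This bound does not depend on $\x$, and tends to $0$ by dominated convergence. In both cases the network has $O(d)$ neurons, and the theorem is proved.
\end{proof}

\section{Absence of weak superexpressiveness and sharpness}\label{sec:neg}

We examine in turn the roles of oscillation, of the negative order, and of the number of neurons. We will use that for a smooth function $g$ supported inside the open cube,
\begin{equation}\label{eq:dual}
\Big|\int(f-\widetilde f)g\Big|\le\|f-\widetilde f\|_{-s}\,\|g\|_s .
\end{equation}

The obstruction found by \citet{y21} carries over with almost no change. It applies to piecewise Pfaffian activations, such as ReLU, the step function, $\tanh$, softplus, and the sine restricted to a bounded interval.

\begin{prop}
No finite family of piecewise Pfaffian activations is weakly superexpressive.
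\end{prop}
\begin{proof}
Fix a one-input architecture. By \citet[Section 3]{y21}, there is $N$ such that no function $\widetilde f$ implemented by it satisfies $(-1)^n\widetilde f(a_n)>0$ at points $0\le a_0<\ldots<a_N\le1$. Let $f(x)=\sin((N+1)\pi x)$, and for $n=0,\ldots,N$ let $g_n\ge0$ be a nonzero smooth function supported in $(\frac n{N+1},\frac{n+1}{N+1})$. If $\|f-\widetilde f\|_{-s}$ is small enough, then $(-1)^n\int\widetilde fg_n>0$ for all $n$ by \eqref{eq:dual}. Such points $a_n$ would then exist.
\end{proof}

Next, Corollary~\ref{cor:all} is false at $s=0$. The proof uses van der Waerden's theorem \citep{vdw}: for any number of colors and any $m$, every coloring of a long enough arithmetic progression contains a monochromatic progression of length $m$. This way of handling piecewise defined activations is taken from \citet{y23}.

\begin{prop}
Let $\sigma$ be the floor function, or a periodic function that is piecewise linear with finitely many pieces per period. For any fixed architecture with activation $\sigma$, the $L^2([0,1])$ distance from $x^2$ to the implemented functions is positive.
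\end{prop}
\begin{proof}
Since $\lfloor y\rfloor=y-\phi(y)$, we may assume that $\sigma$ has period $1$. We claim that for every $m$ there is $N$, independent of the weights, such that every $N$-term arithmetic progression contains an $m$-term progression on which all neurons are affine functions of $x$.

We argue by induction on the number of neurons. Pass to a long progression on which all neurons but the last are affine. The argument $y$ of the last neuron is then affine as well. Partition $[0,1)$ into finitely many points and intervals of length less than $\frac12$ on which $\sigma$ is affine, and color $x$ by the part containing $\phi(y)$. Take a monochromatic $m$-term progression. On it, the second differences of $\phi(y)$ are integers of modulus less than $1$, so they vanish. Thus $\phi(y)$ and $\sigma(y)$ are affine there, which proves the claim.

Take $m=3$. For each $x\in[0,\frac1N)$, the network is affine on three equally spaced points among $x+\frac nN$, $0\le n<N$. The second difference of the target at these points is at least $2N^{-2}$, so the error is at least $\frac12N^{-2}$ at one of them. Integrating over $x$, we find that the squared $L^2$ error is at least $\frac14N^{-5}$.
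\end{proof}

Finally, the network \eqref{eq:sine} can hardly be made smaller.

\begin{theor}\label{th:lower}
A weakly superexpressive $d$-input sine architecture has at least two hidden layers and at least $\max(3,d+1)$ hidden neurons.
\end{theor}
\begin{proof}
Fix any $s>0$. Given $m$, let $\delta=\frac1{8m}$, and let $V$ be the open ball of diameter $\delta$ at the center of the cube. Let $f\ne0$ be continuous and supported in $V$. Write $T_\bv$ for the shift $\widetilde f\mapsto\widetilde f(\cdot+\bv)$.

\begin{lemma}\label{lm:diff}
The distance $\|f-\widetilde f\|_{-s}$ is bounded away from $0$ over all continuous $\widetilde f$ on $\R^d$ that satisfy an equation $\prod_{j=1}^m(1-\zeta_jT_\bv)\widetilde f=0$ with $|\zeta_j|=1$ and $\delta\le|\bv|\le2\delta$.
\end{lemma}
\begin{proof}
Expand the product as $\sum_{j=0}^m\gamma_jT_\bv^j$, so that $\gamma_0=1$ and $\sum|\gamma_j|\le2^m$. Fix a smooth $g$ supported in $V$ with $\int fg=1$, and put $G=\sum_j\gamma_jg(\cdot-j\bv)$. The balls $V+j\bv$ are disjoint and lie in the cube. Hence $\int\widetilde fG=0$, $\int fG=1$ and $\|G\|_s\le2^m\|g\|_s$. Now apply \eqref{eq:dual} to $G$.
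\end{proof}

A network with a single hidden layer of $n$ neurons is an affine function plus $n$ plane waves. Lemma~\ref{lm:diff} applies to it with $m=2n+2$.

Suppose that there are at most $d$ hidden neurons, listed in the order of computation. Choose $\bv$ of length $\delta$ orthogonal to the input weight vectors of all of them but the last. Those neurons are constant in the direction $\bv$. So $\widetilde f(\x+u\bv)=A+Bu+C\sin(\omega u+\theta)$ with $\omega$ independent of $\x$, and Lemma~\ref{lm:diff} applies with $m=4$.

There remains the case of two neurons and $d=1$, where
$$\widetilde f(x)=A+Bx+c_1\sin(\omega x+h)+c_2\sin\Theta(x),\qquad\Theta(x)=a\sin(\omega x+h)+\beta x+h',\qquad\omega\ge0 .$$
Take $m=4$, and choose $f$ as above that fails to be differentiable at infinitely many points. Suppose that $\|f-\widetilde f_n\|_{-s}\to0$ for such networks $\widetilde f_n$. If $\omega\ge2\pi/\delta$, then Lemma~\ref{lm:diff} applies with a shift that is a multiple of $2\pi/\omega$. So the frequencies $\omega_n$ are bounded, and we may assume that $\omega_n\to\omega_*$.

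The function $\sin\Theta$ is annihilated by the nonzero operator
$$\mathcal L=\Theta'\partial^2-\Theta''\partial+(\Theta')^3,$$
or by $\mathcal L=\partial$ if $\Theta$ is constant. The coefficients of $\mathcal L$ are trigonometric polynomials of degree at most $3$ in $\omega x$. Both these coefficients and the function $\mathcal L\widetilde f$ are therefore annihilated by
$$\mathcal P_\omega=\prod_{j=-4}^4(\partial-ij\omega)^2 .$$
Scale the operator $\mathcal L_n$ belonging to $\widetilde f_n$ so that the Cauchy data at $0$ of its three coefficients, as solutions of $\mathcal P_{\omega_n}y=0$, form a unit vector. Along a subsequence, the coefficients converge in $C^\infty([0,1])$ to those of a nonzero operator $\mathcal L_*$ with entire coefficients. By \eqref{eq:dual}, $\mathcal P_{\omega_*}\mathcal L_*f=0$ on $(0,1)$ in the sense of distributions. So $\mathcal L_*f$ is analytic. It vanishes outside $V$, hence everywhere. But then $f$ is smooth away from the finitely many zeros in $[0,1]$ of the leading coefficient of $\mathcal L_*$, a contradiction.
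\end{proof}

\section{Discussion}

In norms of negative order, piecewise smooth periodic activations are superexpressive with no partner (Corollary~\ref{cor:all}), while piecewise Pfaffian ones still are not. For the floor function and the piecewise linear waves, the transition takes place exactly at order zero. Several questions remain.

The first concerns amplitude. Our approximations reproduce the target as a faint low-frequency component of a large, rapidly oscillating signal; see the factor $\sqrt\lambda$ in \eqref{eq:F}. The weights are very large as well, and we make no practical claim. One may ask how the amplitude must depend on the accuracy and on $s$.

The second concerns regularity. Bounded variation is used in Lemmas~\ref{lm:level} and~\ref{lm:step}, and the local assumption on $\sigma_1$ is used to evaluate the formula $\Phi$. We do not know whether every nonconstant continuous periodic function is weakly superexpressive.

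Finally, for $d\ge2$, Theorems~\ref{th:main} and~\ref{th:lower} leave two possible values, $d+1$ and $d+2$, for the least number of sine neurons.

\appendix
\section{Proof of Lemma~\ref{lm:ded}}\label{sec:app}

We show that $D_{p,q}$ imitates a lacunary series whose coefficients are set by the partial quotients of $p/q$. The idea has several relatives. \citet{hick} used partial quotients to prove that the values of classical Dedekind sums are dense, \citet{cil} approximate ergodic sums over rotations by lacunary series, and \citet{np} encode data in continued fractions to show that short Presburger sentences are hard to decide.

Let $B(y)=\sum_{j\ne0}j^{-4}e(jy)$. We first check that the convex cone generated by the vectors $(B(\theta+\lambda n))_{n=1}^N$, with $\theta,\lambda\in\R$, is all of $\R^N$. Otherwise it lies in a half-space, so some $\bv\ne0$ satisfies $\sum_nv_nB(\theta+\lambda n)\ge0$ for all $\theta,\lambda$. This sum has mean zero in $\theta$, so it vanishes identically. Its first Fourier coefficient in $\theta$ is $\sum_nv_ne(\lambda n)$, and this vanishes for all $\lambda$ only if $\bv=0$. Setting aside the trivial case where all $z_n=0$, we can thus write
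\begin{equation}\label{eq:cone}
z_n=\sum_{m=0}^{I-1}A_m^2\,B(\theta_m+\lambda_mn),\qquad n=1,\ldots,N,
\end{equation}
with $I\ge1$ and $A_m>0$. These data are now fixed, and the implied constants below may depend on them.

For large $T$, let
$$\alpha=\frac pq=[0;a_1,\ldots,a_I],\qquad a_{m+1}=\lfloor A_mT\rfloor\ge2,$$
and let $p_m/q_m$, $0\le m\le I$, be the convergents, so that $q_I=q$. For a reduced fraction $l/k\ne\alpha$ with $k\ge1$, put $W(l/k)=(k^2|\alpha-l/k|)^{-2}$. We use the following standard facts \citep[Chapter X]{hw}. For $m<I$,
\begin{equation}\label{eq:cf}
a_{m+1}\le\frac{q_{m+1}}{q_m}\le a_{m+1}+1,\qquad a_{m+1}^2\le W(p_m/q_m)\le(a_{m+1}+2)^2 .
\end{equation}
By Legendre's theorem, a reduced fraction that is not a convergent satisfies $|\alpha-l/k|\ge\frac1{2k^2}$.

The Fourier coefficients of $b$ are $\widehat b(0)=\frac16$ and $\widehat b(k)=-\frac1{2\pi^2k^2}$ for $k\ne0$. Averaging over $j$ in the definition of $D_{p,q}$ gives the absolutely convergent series
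$$D_{p,q}(y)=\sum_{k,l\in\Z}\widehat b(k)\,\widehat b(lq-kp)\,e(ky).$$
The terms with $k=0$ sum to a constant $C$. The terms with $k\ne0$ and $lq=kp$ have $q\mid k$, and sum to $O(q^{-2})$. We group the remaining terms by the value of $l/k$ and obtain
\begin{equation}\label{eq:farey}
4\pi^4q^2\big(D_{p,q}(y)-C\big)=\sum_{l/k\ne\alpha}W(l/k)\,B(ky)+O(1),
\end{equation}
where the sum is over reduced fractions with $k\ge1$.

Consider the fractions with $K\le k<2K$ that are not convergents. They are at least $\frac1{4K^2}$ apart, and their distance from $\alpha$ is at least $\Delta=\max(\frac1{8K^2},\frac1{2Kq})$. Their total weight $W$ is therefore at most
$$\frac2{K^4}\sum_{j\ge0}\Big(\Delta+\frac j{4K^2}\Big)^{-2}\le\frac2{K^4}\Big(\frac1{\Delta^2}+\frac{4K^2}\Delta\Big).$$
This is at most $192$ for every $K$, and at most $24q/K$ for $K\ge q$. Summing over $K=1,2,4,\ldots$ gives $O(\log q)=O(\log T)$. By \eqref{eq:cf} and \eqref{eq:farey}, uniformly in $y$,
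\begin{equation}\label{eq:lac}
\frac{4\pi^4q^2}{T^2}\big(D_{p,q}(y)-C\big)=\sum_{m=0}^{I-1}A_m^2\,B(q_my)+O(1/T).
\end{equation}

Finally we set the phases. Let $h=\sum_{m<I}u_m/q_m$, where $u_0,u_1,\ldots\in[0,1)$ are chosen successively so that $q_m\sum_{j\le m}u_j/q_j\equiv\theta_m$ modulo $1$. By \eqref{eq:cf}, the later terms add only $O(1/T)$ to $q_mh$, so $q_mh\equiv\theta_m+O(1/T)$ for all $m<I$. In the same way we find $\beta$ with $q_m\beta\equiv\lambda_m+O(1/T)$. By \eqref{eq:cone}, the right side of \eqref{eq:lac} at $y=h+\beta n$ tends to $z_n$ as $T\to\infty$, for each $n\le N$. Fix $T$ so large that the left side is within $\epsilon/2$ of $z_n$ for all these $n$. Since $D_{p,q}$ is continuous, we can then replace $\beta$ by a nearby rational number. \qed

\end{document}
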